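# THE EFFECTIVE NUMBER OF REPEATED MEASUREMENTS IN HIGH-DIMENSIONAL VARYING-COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for sparse varying coefficient models are stated sometimes through the number of subjects $n$ and sometimes through the total number of measurements $nm$. We ask what $m$ measurements on one subject are worth when both the covariates and the errors are correlated over time. For Gaussian processes of finite smoothness, with responses measured with error, we determine the minimax rate up to constants, jointly in $n$, $m$, the dimension and the sparsity. If the covariates are smoother than the error process, the rate stops improving at order $1/n$. Otherwise it improves indefinitely with $m$, and each subject counts as an explicit fractional power of $m$ independent observations. The usual adaptive group Lasso cannot realize this gain while selecting correctly. We show that a within-subject filter restores the sparse Riesz condition and makes the group Lasso rate optimal for densely measured subjects, even when there is only one. The corresponding adaptive group Lasso is selection consistent. We also find exactly how fast the number of covariates can grow.

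**Key words and phrases:** Effective sample size, group Lasso, longitudinal data, minimax rate, phase transition, sparse Riesz condition.

## 1. Introduction

Suppose that $n$ subjects are observed at the times $t_j=j/m$, $j=1,\dots,m$, and that

$$y_i(t_j)=\sum_{k=1}^p x_{ik}(t_j)\beta_k(t_j)+\epsilon_i(t_j),\qquad \epsilon_i(t_j)=z_i(t_j)+e_{ij}. \tag{1.1}$$

Here $x_i=(x_{i1},\dots,x_{ip})'$ is a vector of random processes, $z_i$ is a subject-specific error process, and $e_{ij}$ is measurement error. At most $q$ of the coefficient functions are nonzero, and each has $\alpha$ bounded derivatives.

Wei, Huang, and Li (2011) studied the group Lasso (Yuan and Lin (2006)) and its adaptive version (Zou (2006)) for longitudinal models of this kind with $p\gg n$. Their bounds depend on the total sample size $N=nm$, and they permit $\log p$ to grow with $N$. When $m$ is bounded, the distinction between $n$ and $N$ is immaterial. In their simulation, however, the unimportant covariates and $z_i$ are Ornstein–Uhlenbeck processes, so that closely spaced visits nearly repeat each other. This raises a question. To what extent can additional visits replace additional subjects?

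Two extreme cases are understood. For independent observations, Klopp and Pensky (2015) developed a minimax theory in which every observation counts fully. For the mean of a random curve observed on a common grid, Cai and Yuan (2011) found the rate $m^{-2\alpha}+n^{-1}$, so visits are useless once $m$ exceeds $n^{1/(2\alpha)}$; see also Zhang and Wang (2016). Law and Ritov (2021) obtained the analogous upper bound $qm^{-2\alpha}+q\log p/n$ for time-invariant covariates. For time-varying covariates they applied the Lasso to differences of neighboring observations. Their rates treat a restricted eigenvalue of the differenced design as a constant, whereas it tends to zero when the covariates have continuous paths.

Closest to the mechanism studied here is the work of Datta and Stein (2025). They showed that a constant slope of fixed dimension can be estimated consistently from one realization, by local averaging and differencing, provided that the covariate is not too much smoother than the error. Removing a smooth nuisance from both sides of a regression is an older idea (Speckman (1988)). It is also known that $m$ noisy observations of a diffusion carry information of order $\sqrt m$ about its local scale (Gloter and Jacod (2001)).

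In this paper, we index the smoothness of $x_i$ and $z_i$ by integers $a$ and $b$, with $a=b=1$ for Ornstein–Uhlenbeck processes. Put

$$J=\max\big\{1,\;m^{1-\frac{2a-1}{2b}}\big\},\qquad K=\min\big\{(nJ)^{\frac1{2\alpha+1}},\;J^{\frac1{2b}}\big\},\qquad \ell=\log\frac{ep}{q}.$$

Under the sample size conditions of Section 3, we show that the minimax integrated squared error is of order $q\psi$, where

$$\psi=m^{-2\alpha}+N^{-\frac{2\alpha}{2\alpha+1}}+\frac{K+\ell}{nJ}. \tag{1.2}$$

Thus, in the cost of searching for the important variables, a subject is worth $J$ independent observations. The boundary $a\le b$ at which $J$ begins to grow agrees with that of Datta and Stein (2025). We know of no earlier determination of the rate (1.2), even for $p=1$.

Section 2 describes the estimators. Section 3 gives the minimax rate and the properties of the group Lasso, and Section 4 treats the adaptive group Lasso. An example and some remarks follow in Sections 5 and 6. All proofs are in the Appendix.

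## 2. Filtering, Basis Expansion and Penalized Estimation

For scalar or vector functions, write $\|g\|_2^2=\int_0^1|g|^2$ and $\|g\|_m^2=m^{-1}\sum_j|g(t_j)|^2$, where $|\cdot|$ is the Euclidean norm. Fix a spline order $r_0\ge\alpha$, set $r=r_0+a+b$, and assume throughout that $m\ge16r^2$.

A *level* is a power of two $D$ with $1\le D\le m/(4r)$. In particular, every power of two not exceeding $\sqrt m$ is a level. The *cells* of level $D$ are the intervals $((l-1)/D,\,l/D]$, $1\le l\le D$. Let $\Pi_D$ be the $\|\cdot\|_m$-orthogonal projection onto the functions that are polynomials of degree less than $r$ on each cell. We regard $\Pi_Dg$ as a function on $[0,1]$. The *filter* of level $D$ is $F_D=I-\Pi_D$. Both operators act componentwise.

Let $G_d$ be the span of the B-splines of order $r_0$ with knots $l/d$. For levels $d\le D$, define

$$\mathcal L(g)=\frac{D^{2a-1}}{2n}\sum_{i=1}^n\|F_D(y_i-x_i'g)\|_m^2 .$$

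The filtered group Lasso and the filtered adaptive group Lasso are

$$\hat\beta\in\arg\min_{g\in G_d^p}\Big\{\mathcal L(g)+\lambda\sum_k\|g_k\|_2\Big\}, \tag{2.1}$$

$$\hat\beta^*\in\arg\min_{g\in G_d^p}\Big\{\mathcal L(g)+\tilde\lambda\sum_k\frac{\|g_k\|_2}{\|\hat\beta_k\|_2}\Big\}, \tag{2.2}$$

where $g_k=0$ is imposed in (2.2) if $\hat\beta_k=0$. These are the criteria of Wei, Huang, and Li (2011) with an unpenalized piecewise polynomial added for each subject, so the same algorithms apply.

To cover all sampling frequencies we need a further estimator, which uses different filters at different resolutions. For $T\subset\{1,\dots,p\}$, let $\tilde\beta_{T,D}$ minimize $\sum_i\|F_D(y_i-x_i'g)\|_m^2$ over all functions $g$ on the grid with $g_k=0$ for $k\notin T$. If the minimizer is not unique, take the one of least norm. Write $[u]$ for the largest power of two not exceeding $u$, and choose three levels:

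- $D_0=[K]$;
- $D_1=[m^{1/(2b)}]$ if $a\le b$, and $D_1=1$ otherwise;
- $D_2=D_0$ if $K=(nJ)^{1/(2\alpha+1)}$, and $D_2=[\min\{N^{1/(2\alpha+1)},m/(4r)\}]$ otherwise.

Then $D_0\le D_2$. Summing over levels, put

$$\bar\beta_T=\Pi_{D_0}\tilde\beta_{T,D_1}+\sum_{D_0\le D<D_2}(\Pi_{2D}-\Pi_D)\tilde\beta_{T,D}. \tag{2.3}$$

We choose $T$ by pairwise comparison, in the manner of Goldenshluger and Lepski (2011):

$$\hat T\in\arg\min_{|T|=q}\ \max_{|T'|=q}\|\bar\beta_{T\cup T'}-\bar\beta_T\|_2 . \tag{2.4}$$

None of these estimators uses the covariance function of $x_i$ or $z_i$.

## 3. Theoretical Results

Let $W^a$ be the Sobolev space on $[0,1]$ with squared norm $\sum_{l\le a}\|f^{(l)}\|_2^2$. Fix positive integers $a,b,\alpha$ and positive numbers $\sigma,L$. Our conditions are as follows.

**(C1)** The $x_i$ are independent copies of a centered Gaussian process $x$ whose reproducing kernel Hilbert space is $(W^a)^p$. Its norm is equivalent to the Sobolev norm, with constants not depending on $p$.

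**(C2)** The $z_i$ are independent copies of a centered Gaussian process $z$ whose reproducing kernel Hilbert space is $W^b$, with an equivalent norm. The $e_{ij}$ are independent $N(0,\sigma^2)$. The families $\{x_i\}$, $\{z_i\}$ and $\{e_{ij}\}$ are independent.

**(C3)** The function $\beta$ lies in the class $\mathcal B$ of functions with at most $q$ nonzero components, $1\le q\le p$, each satisfying $\|\beta_k\|_\infty\le L$ and $\|\beta_k^{(\alpha)}\|_\infty\le L$.

A stationary Gaussian process with spectral density of order $(1+\omega^2)^{-b}$ is allowed in (C2). This includes the Matérn process of smoothness $b-1/2$. Condition (C1) holds for $x=\Sigma^{1/2}x^0$ if the components of $x^0$ are independent copies of such a process with index $a$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. Neither stationarity nor separability is required.

Below, $c$ and $C$ denote positive constants that depend only on $a,b,\alpha,r_0,\sigma,L$ and the constants in (C1) and (C2). The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. In hypotheses, $C$ is sufficiently large and $c$ sufficiently small. Define

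$$v_D=D^{-2b}+m^{-1},\qquad J_D=D^{1-2a}/v_D,$$

and note that $J_{D_1}\asymp J$.

### 3.1. The minimax rate

Let $\mathcal R=\inf_{\check\beta}\sup_{\beta\in\mathcal B}E\|\check\beta-\beta\|_2^2$, the infimum being over all estimators.

**Theorem 1.** *Assume* (C1)–(C3).

(i) *For all $n,m,p,q$, we have $\mathcal R\ge cq\min(1,\psi)$.*

(ii) *If $n\ge C(q\ell+\log m)$, then $\mathcal R\asymp q\psi$. The rate is attained by the projection of $\bar\beta_{\hat T}$ onto the ball $\{g:\|g\|_2\le L\sqrt q\}$.*

If $a>b$, then $J=K=1$ and $\psi\asymp m^{-2\alpha}+\ell/n$, as for time-invariant covariates. If $a\le b$, there is no term of order $1/n$. This includes covariates that are many times differentiable and exactly as smooth as the errors.

The rate can be read from (2.3). The filter $F_D$ retains a fraction $D^{1-2a}$ of the variance of a covariate, and leaves error variance of order at most $v_D$ in each direction. The order of their ratio $J_D$ is largest at $D_1$. The first $K$ basis coefficients of each $\beta_k$ are estimated from the fluctuations of the covariates at that scale, with variance $1/(nJ)$. Coefficients at a finer level $D$ are estimated by comparing subjects, with variance $v_D/n$.

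### 3.2. Estimation consistency of filtered group Lasso

We first show that no choice of weights or penalty level can substitute for the filter.

**Proposition 1.** *Assume* (C1) *and* (C2), *and let $r_0\ge2$. Take $\beta_1(t)=L(t-1/2)$ and $\beta_k=0$ for $k>1$. For any level $d$, let $\check\beta$ minimize*

$$\frac1{2n}\sum_i\|y_i-x_i'g\|_m^2+\sum_k\lambda_k\|g_k\|_2$$

*over $G_d^p$, where the $\lambda_k\in[0,\infty]$ may depend on the data. Then, for every $m$, with probability at least $1/2$ either $\check\beta$ selects the wrong variables or $\|\check\beta-\beta\|_2^2\ge c/n$.*

There is a second difficulty when subjects are few. On a short knot interval the covariates are almost constant, so the expanded design is nearly singular on any set of more than $n$ variables. Phillips, Li, and Gao (2017) describe this degeneracy for kernel estimators. The filter removes it as well.

**Theorem 2.** *Assume* (C1)–(C3), *and let $d\le D$ be levels.*

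(i) *If $1\le s\le p$ and $nD/d\ge Cs\log(pm)$, then with probability at least $1-C/N$,*

$$c\|g\|_2^2\le\frac{D^{2a-1}}n\sum_i\|F_D(x_i'g)\|_m^2\le C\|g\|_2^2$$

*for all $g\in G_d^p$ with at most $s$ nonzero components.*

(ii) *If $nD/d\ge Cq\log(pm)$ and*

$$\lambda^2\ge C\Big\{d^{-2\alpha}+D^{2a-1-2\alpha}+\frac{d+\log(pN)}{nJ_D}\Big\}, \tag{3.1}$$

*then $E(\|\hat\beta-\beta\|_2^2\,1_\Omega)\le Cq\lambda^2$ for an event $\Omega$ of probability at least $1-C/N$. The projection of $\hat\beta$ onto the ball of radius $L\sqrt q$ has risk at most $Cq\lambda^2$.*

Part (i) is the sparse Riesz condition (Zhang and Huang (2008)), which Wei, Huang, and Li (2011) assume for the unfiltered design. After filtering it can hold with $n=1$ and $s\to\infty$.

**Corollary 1.** *Assume* (C1)–(C3) *with $a\le b\le\alpha$. Suppose that*

$$n\le J^{(2\alpha+1-2b)/(2b)}\qquad\text{and}\qquad q\log(pm)\le cn\,m^{(2a-1)/(4b^2)}.$$

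*Then*

$$\mathcal R\asymp q\psi\asymp q(nJ)^{-\frac{2\alpha}{2\alpha+1}}+\frac{q\ell}{nJ},$$

*and the projected filtered group Lasso attains this rate with $D=D_1$, $d=D_0$ and $\lambda^2=C\psi$.*

**Corollary 2.** *Assume* (C1)–(C3) *with $a\le b\le\alpha$. If $q\log(pm)\le cm^{1/(4b^2)}$, then $\mathcal R\asymp q\psi$ for every $n\ge1$.*

The next theorem determines how large $p$ can be.

**Theorem 3.** *Assume* (C1)–(C3) *with $a\le\min(b,\alpha)$. Let $q$ be fixed and $m\to\infty$, with $n\ge1$ and $p$ depending arbitrarily on $m$. Then $\mathcal R\to0$ if and only if*

$$\log p=o\big(nm^{1/(2a)}\big).$$

*When this holds, the filtered group Lasso is consistent for suitable $D,d,\lambda$.*

If $a<b$, then $m^{1/(2a)}=o(J)$. Hence (1.2) cannot hold without some restriction on $p$.

## 4. Selection Consistency of Filtered Adaptive Group Lasso

Let $S=\{k:\beta_k\ne0\}$ and $\hat S=\{k:\hat\beta_k^*\ne0\}$, and suppose that $\|\beta_k\|_2\ge\theta$ for all $k\in S$.

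**Theorem 4.** *Suppose that the conditions of Theorem* 2(ii) *hold, that $N\to\infty$, and that*

$$\frac{q\lambda}{\theta}+\frac{q\lambda^2}{\tilde\lambda}+\frac{\tilde\lambda\sqrt q}{\theta^2}\to0. \tag{4.1}$$

*Then $P(\hat S=S)\to1$. If also $n\ge C(q+\log m)$, then*

$$\|\bar\beta_{\hat S}-\beta\|_2^2=O_p\Big(q\Big\{m^{-2\alpha}+N^{-\frac{2\alpha}{2\alpha+1}}+\frac K{nJ}\Big\}\Big).$$

Condition (4.1) holds with $\tilde\lambda=\theta\lambda$ whenever $q\lambda/\theta\to0$. For fixed $q$ and $\theta$, selection is therefore consistent throughout the range of Theorem 3, including $n=1$. The second assertion gives the minimax rate for known $S$, and it requires no search over subsets.

## 5. An Example

Take Ornstein–Uhlenbeck covariates and error processes, and coefficient functions with bounded second derivatives. Then $a=b=1$, $\alpha=2$ and $J=\sqrt m$. Table 1 follows from Theorem 1 and Corollary 2.

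Table 1. Order of the minimax risk for fixed $p$ and $q$ and large $m$, with the rate of Cai and Yuan (2011) for comparison.

| Number of visits | Model (1.1) | Mean function |
|---|---|---|
| $m\le n^{1/4}$ | $m^{-4}$ | $m^{-4}$ |
| $n^{1/4}\le m\le n^{4/11}$ | $(nm)^{-4/5}$ | $n^{-1}$ |
| $n^{4/11}\le m\le n^{4/3}$ | $n^{-1}m^{-1/4}$ | $n^{-1}$ |
| $m\ge n^{4/3}$ | $(n\sqrt m)^{-4/5}$ | $n^{-1}$ |

The usual dense regime splits into three. When $p$ and $q$ grow within the ranges of Section 3, the entries for model (1.1) are multiplied by $q$ and the term $q\log(ep/q)/(n\sqrt m)$ is added. For fixed $q$, the number of covariates can be $\exp\{o(n\sqrt m)\}$ and no larger.

## 6. Concluding Remarks

The value of repeated measurements is governed by the smoothness of the covariates relative to that of the errors. When $a\le b$, neither $n$ nor $N$ alone describes the rate, and an unweighted least squares criterion can lose a power of $m$.

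Our results assume Gaussian processes, a common equispaced grid and integer smoothness indices, and the tuning uses these indices. Two questions remain open. We have not determined the rate for $n<C(q\ell+\log m)$ outside the range of Corollary 1. We also do not know whether a polynomial-time estimator attains (1.2) throughout the range of Theorem 1 without a condition on $\theta$, since (2.4) searches over subsets.

## Appendix: Proofs

Functions on the grid form a Euclidean space with inner product $\langle\cdot,\cdot\rangle_m$. Covariance operators of random grid functions refer to this inner product, so the measurement error has covariance $(\sigma^2/m)I$. For a cell $I$, let $\|g\|_I^2=m^{-1}\sum_{t_j\in I}|g(t_j)|^2$. We use four standard facts.

First, by (C1), each bounded linear functional $\Lambda$ on $(W^a)^p$ defines a centered Gaussian variable $\Lambda x$. This correspondence is linear, agrees with point evaluation, and satisfies

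$$\operatorname{Var}(\Lambda x)\asymp\sup\{(\Lambda f)^2:\|f\|_{W^a}\le1\}. \tag{A.1}$$

The same holds for $z$ with $W^b$.

Second, let $I$ be a cell of level $D$ with left endpoint $t_I$, and put $\tau=D(t-t_I)$. A polynomial $P$ in $\tau$ of degree less than $2r$, with coefficient vector $\gamma$, satisfies

$$\|P\|_I^2\asymp\int_IP^2\asymp D^{-1}\sup_IP^2\asymp D^{-1}|\gamma|^2. \tag{A.2}$$

For the discrete norm, cut $I$ into $4r$ equal parts, each containing $\asymp m/D$ grid points. Apply Lagrange interpolation at points from alternate parts, and average.

Third, if $P_uf$ is the Taylor polynomial of degree $a-1$ of $f$ at $u$, then

$$|(f-P_uf)^{(l)}(t)|^2\le|t-u|^{2a-2l-1}\Big|\int_u^t|f^{(a)}|^2\Big|,\qquad 0\le l<a. \tag{A.3}$$

Summing over cells gives $\|F_Df\|_m^2\lesssim D^{-2a}\|f\|_{W^a}^2$, and likewise with $b$. By (A.1),

$$\operatorname{Cov}(F_D\epsilon_i)\preceq Cv_DI. \tag{A.4}$$

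Fourth, a centered Gaussian vector $Z$ with covariance $\Gamma$ satisfies, for $u>0$,

$$P\Big(\big|\|Z\|^2-\operatorname{tr}\Gamma\big|>2\sqrt{u\|\Gamma\|\operatorname{tr}\Gamma}+2u\|\Gamma\|\Big)\le2e^{-u}, \tag{A.5}$$

where $\|\Gamma\|$ is the operator norm (Laurent and Massart (2000), Lemma 1).

For a cell $I$ of level $D$ and an $\mathbb R^p$-valued grid function $g$, define

$$Q_I(g)=\sum_{l<a}\|F_D\{(t-t_I)^lg\}\|_I^2+D^{1-2a}\|g\|_I^2.$$

**Lemma A.1.** $E\|F_D(x'g)\|_I^2\asymp Q_I(g)$.

**Proof of Lemma A.1.** On $I$ write $x(t)=\sum_{l<a}\xi_l(t-t_I)^l+w(t)$, where $\xi_l=x^{(l)}(t_I)/l!$. By (A.1) and (A.3), $\operatorname{Cov}\xi_l\preceq CI$ and $\operatorname{Cov}w(t)\preceq CD^{1-2a}I$. The upper bound follows from

$$F_D(x'g)=\sum_{l<a}\xi_l'F_D\{(t-t_I)^lg\}+F_D(w'g). \tag{A.6}$$

For the lower bound, let $f$ be scalar with $\|f\|_{W^a}\le C$. Testing (A.1) on $f$ times a unit vector gives

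$$\operatorname{Var}\{F_D(x'g)(t_j)\}\gtrsim|F_D(fg)(t_j)|^2,$$

and hence $E\|F_D(x'g)\|_I^2\gtrsim\|F_D(fg)\|_I^2$. We take $f=(t-t_I)^l$ for $l<a$. We also take $f=D^{1/2-a}\phi(\tau)$, where $\phi$ is a fixed smooth function of compact support equal to $\tau^r$ on $[0,1]$. All these functions have bounded $W^a$ norm. It remains to show that

$$\|g\|_I\lesssim\|F_Dg\|_I+\|F_D(\tau^rg)\|_I .$$

Let $P=\Pi_Dg$. The polynomial $\tau^rP$ contains only powers from $r$ to $2r-1$, and $F_D$ alters only lower powers. By (A.2),

$$\|P\|_I\lesssim\|F_D(\tau^rP)\|_I\le\|F_D(\tau^rg)\|_I+\|F_Dg\|_I .$$

Since $g=P+F_Dg$, the lemma follows. $\square$

**Lemma A.2.** *Let $n\ge C(q\ell+\log m)$. With probability at least $1-e^{-cn}$, for every level $D$ and every grid function $g$ with at most $2q$ nonzero components,*

$$\frac1n\sum_i\|F_D(x_i'g)\|_m^2\ge c\big(\|F_Dg\|_m^2+D^{1-2a}\|g\|_m^2\big).$$

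**Proof of Lemma A.2.** Fix a cell $I$. Let $\eta_\mu$ range over the vectors $\xi_l$ and $D^{a-1/2}w(u)$, where $u$ is a grid point of $I$. Each has covariance at most $CI$. Let $\Delta_{\mu\nu}$ be the sample mean of $\eta_\mu\eta_\nu'$ over the subjects, minus its expectation.

Fix a small constant $\delta$. For unit vectors $h_1,h_2$, Bernstein's inequality gives $P(|h_1'\Delta_{\mu\nu}h_2|>\delta/2)\le2e^{-c\delta^2n}$. Over all cells and levels there are at most $Cm^3$ pairs $(\mu,\nu)$. There are at most $e^{2q\ell}$ sets $T$ of size $\min(2q,p)$, and the unit sphere of $\mathbb R^T$ has a $1/4$-net of size at most $9^{2q}$. Thus, with probability at least $1-e^{-cn}$, every $T\times T$ block of every $\Delta_{\mu\nu}$ has operator norm at most $\delta$.

Let $F(t,u)$ be the matrix of $F_D$ on $I$. By (A.6), $F_D(x'g)(t)=\sum_\mu\eta_\mu'h_\mu(t)$, where the $h_\mu(t)$ are supported on the nonzero components of $g$ and

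$$\sum_\mu|h_\mu(t)|=\sum_{l<a}|F_D\{(\cdot-t_I)^lg\}(t)|+D^{1/2-a}\sum_u|F(t,u)|\,|g(u)|.$$

On the above event, the sample and population means of $F_D(x'g)(t)^2$ differ by at most $\delta(\sum_\mu|h_\mu(t)|)^2$. The matrix $(|F(t,u)|)$ has operator norm at most $1+\sqrt r$, because $\Pi_D$ has Frobenius norm $\sqrt r$ on $I$. Therefore the sample and population means of $\|F_D(x'g)\|_I^2$ differ by at most $C\delta Q_I(g)$. Choose $\delta$ small, apply Lemma A.1, and sum over the cells. $\square$

Let $\mathbb P_\beta$ be the joint law of the covariates and responses, and let KL denote Kullback–Leibler divergence.

**Lemma A.3.** *Suppose that $\beta$ has at most $q$ nonzero components, with $\|\beta_k^{(l)}\|_\infty\lesssim hd^l$ for $0\le l\le b$, where $d\ge1$. Then $\mathrm{KL}(\mathbb P_\beta,\mathbb P_0)\lesssim nmqh^2$. If $d^{2b}\lesssim J$, then $\mathrm{KL}(\mathbb P_\beta,\mathbb P_0)\lesssim nJqh^2$.*

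**Proof of Lemma A.3.** Let $V=\operatorname{Cov}\epsilon_i$. The divergence equals $(n/2)E\langle x'\beta,V^{-1}(x'\beta)\rangle_m$, so the first bound follows from $V\succeq(\sigma^2/m)I$.

For the second, use $\langle f,V^{-1}f\rangle_m=\sup_u\langle f,u\rangle_m^2/\langle u,Vu\rangle_m$ and (A.1) for $z$. For any decomposition $f=f_1+f_2$ with $f_2\in W^b$, these give

$$\langle f,V^{-1}f\rangle_m\lesssim m\|f_1\|_m^2+\|f_2\|_{W^b}^2. \tag{A.7}$$

Put $M=\lceil m^{1/(2b)}\rceil$. Let $\chi$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. For $f\in(W^a)^p$, define

$$f^\circ(t)=\sum_{j=0}^M\chi(Mt-j)P_{j/M}f(t).$$

Fix $t$. Then $f^\circ-P_tf=\sum_j\chi(M\cdot-j)(P_{j/M}f-P_tf)$. If $|t-j/M|\le1/M$, the $l$th derivative of $P_{j/M}f-P_tf$ at $t$ has norm at most $M^{l+1/2-a}\|f\|_{W^a}$. This follows from (A.3) for $l<a$, and the derivative vanishes for $l\ge a$. Also $P_tf(t)=f(t)$, and the derivatives of $P_tf$ at $t$ are $\lesssim\|f\|_{W^a}$. Leibniz's rule and (A.1) now give, for $l\le b$,

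$$\operatorname{Cov}\{x(t)-x^\circ(t)\}\preceq CM^{1-2a}I,\qquad \operatorname{Cov}\{(x^\circ)^{(l)}(t)\}\preceq C(1+M^{2l+1-2a})I .$$

Apply (A.7) with $f_1=(x-x^\circ)'\beta$ and $f_2=(x^\circ)'\beta$. We have

$$mE\|f_1\|_m^2\lesssim mM^{1-2a}qh^2\le Jqh^2.$$

Since $d\lesssim J^{1/(2b)}\le M$, we also have

$$E\|f_2\|_{W^b}^2\lesssim qh^2\sum_{l\le j\le b}(1+M^{2l+1-2a})d^{2(j-l)}\lesssim qh^2(d^{2b}+M^{2b+1-2a})\lesssim Jqh^2.\qquad\square$$

**Proof of Theorem 1.** (i) The function with $q$ components equal to $cm^{-\alpha}\sin(\pi mt)$ belongs to $\mathcal B$ and vanishes on the grid. Comparing it with zero gives $\mathcal R\gtrsim qm^{-2\alpha}$.

For the other terms we use Theorem 2.7 of Tsybakov (2009), in the following form. Suppose that $\beta^0=0,\beta^1,\dots,\beta^M\in\mathcal B$, $M\ge2$, have pairwise distances at least $\delta$, and that $\mathrm{KL}(\mathbb P_{\beta^j},\mathbb P_0)\le(\log M)/16$ for all $j$. Then $\mathcal R\gtrsim\delta^2$.

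Let $\phi\ne0$ be smooth with compact support in $(0,1)$. For an integer $d\ge8$, consider

$$\beta_k(t)=h\sum_{j=1}^d\omega_{kj}\phi(dt-j+1),\qquad k\le q,\quad\omega\in\{0,1\}^{qd}.$$

The Varshamov–Gilbert lemma gives a subfamily containing zero, with $M\ge2^{qd/8}$ and $\delta^2\asymp qh^2$. We make two choices:

$$d=8\lceil N^{1/(2\alpha+1)}\rceil,\quad h^2=\frac{cd}N;\qquad\qquad d=8\lceil K\rceil,\quad h^2=\frac{cd}{nJ}.$$

In both, $hd^\alpha\lesssim\sqrt c$, so the functions belong to $\mathcal B$ for small $c$. In the second, $d^{2b}\lesssim J$. Lemma A.3 bounds the divergences by a small multiple of $qd$. Hence $\mathcal R\gtrsim qN^{-2\alpha/(2\alpha+1)}$ and $\mathcal R\gtrsim qK/(nJ)$.

If $p<4q$, then $\ell\lesssim K$ and we are done. Otherwise there are $M\ge2$ vectors $\omega\in\{0,1\}^p$ of weight $q$, with pairwise Hamming distances at least $q/2$ and $\log M\gtrsim q\ell$ (Massart (2007), Lemma 4.10). Take the constant functions $\beta=h\omega$ with $h^2=c\min\{1,\ell/(nJ)\}$. Lemma A.3 with $d=1$ then gives $\mathcal R\gtrsim qh^2$.

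(ii) Condition on covariates in the event of Lemma A.2. Let $T$ contain the support of $\beta$, with $|T|\le2q$. Then $\tilde\beta_{T,D}$ is Gaussian and unbiased for $\beta$ on the grid. By (A.4), its covariance is at most $Cv_D$ times the inverse Gram operator. Thus

$$\operatorname{Cov}\tilde\beta_{T,D}\preceq C\frac{v_D}n(F_D+D^{1-2a}I)^{-1}.$$

The mean of $\bar\beta_T$ telescopes to $\Pi_{D_2}\beta$. By Taylor's theorem and (A.2), its squared bias is $\lesssim qD_2^{-2\alpha}\lesssim q\psi$.

The first term in (2.3) has covariance of rank $\lesssim qK$ and norm $\lesssim1/(nJ)$. The range of $\Pi_{2D}-\Pi_D$ lies in that of $F_D$, so the term of level $D$ has covariance of rank $\lesssim qD$ and norm $\lesssim v_D/n$. The terms lie in mutually orthogonal subspaces. Their traces therefore add, and by the Cauchy–Schwarz inequality the covariance $\Gamma_T$ of $\bar\beta_T$ has norm at most the sum of their norms. The sum in (2.3) is empty unless $K^{2b}=J$. Consequently,

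$$\operatorname{tr}\Gamma_T\lesssim\frac qn\Big(\frac KJ+\sum_{D_0\le D<D_2}Dv_D\Big)\lesssim q\Big(\frac K{nJ}+\frac{D_2}N\Big)\lesssim q\psi,$$

$$\|\Gamma_T\|\lesssim\frac1n\Big(\frac1J+\frac{\log m}m\Big)\lesssim\frac1{nJ}.$$

Fix a set $T_0$ of size $q$ containing the support, and put $Z=\max_{|T'|=q}\|\bar\beta_{T_0\cup T'}-\beta\|_2$. The maximum is over at most $e^{q\ell}$ sets. By (A.2), (A.5) and a union bound, the conditional expectation of $Z^2$ is $\lesssim q\psi$.

The criterion in (2.4) is at most $2Z$ at $T_0$, and hence also at $\hat T$. Therefore

$$\|\bar\beta_{\hat T}-\beta\|_2\le\|\bar\beta_{\hat T}-\bar\beta_{\hat T\cup T_0}\|_2+\|\bar\beta_{\hat T\cup T_0}-\beta\|_2\le3Z.$$

Projection does not increase the loss, and bounds it by $4L^2q$. The exceptional event thus contributes at most $4L^2qe^{-cn}\lesssim qm^{-2\alpha}$. Finally, $\psi\lesssim1$ when $n\ge\ell$, so (i) gives the matching lower bound. $\square$

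**Proof of Proposition 1.** Write $(u,v)=n^{-1}\sum_i\langle u_i,v_i\rangle_m$, and let $x_{\cdot1}=(x_{i1})_i$. Suppose that $\check\beta$ selects only the first variable, and put $\delta=\|\check\beta_1-\beta_1\|_2$. We may assume that $\delta\le\|\beta_1\|_2/2$.

Comparison with $g=0$ gives $\lambda_1\|\check\beta_1\|_2\le(y,y)/2$. Differentiating the criterion in the direction of the constant function gives

$$(x_{\cdot1},\epsilon)-\big(x_{\cdot1},x_{\cdot1}(\check\beta_1-\beta_1)\big)=\frac{\lambda_1}{\|\check\beta_1\|_2}\int_0^1\check\beta_1 .$$

Since $\int\beta_1=0$, the integral is at most $\delta$ in absolute value. Using (A.2),

$$|(x_{\cdot1},\epsilon)|\le C\delta\Big\{(y,y)+\Big\|n^{-1}\sum_ix_{i1}^2\Big\|_m\Big\}.$$

The expression in braces has bounded mean, so it is at most $C$ with probability at least $3/4$.

Given the covariates, $(x_{\cdot1},\epsilon)$ is centered Gaussian. Testing (A.1) on constants, first for $z$ and then for $x$, shows that its variance is $\gtrsim n^{-2}\sum_i\langle x_{i1},1\rangle_m^2\gtrsim n^{-2}\chi_n^2$. Hence $(x_{\cdot1},\epsilon)^2\ge c/n$ with probability at least $3/4$, and the proposition follows. $\square$

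**Proof of Theorem 2.** Define $Ag=\big(n^{-1/2}D^{a-1/2}F_D(x_i'g)\big)_{i\le n}$, and let $\|\cdot\|$ be the norm of the product of $n$ copies of the grid space.

(i) Fix a cell $H$ of level $d$, and let $g\ne0$ be a vector of polynomials of degree less than $r_0$ on $H$. Let $\Gamma$ be the covariance of the restriction of $F_D(x'g)$ to $H$. The filter annihilates the product of $g$ with any polynomial of degree less than $a$. Lemma A.1 therefore gives $\operatorname{tr}\Gamma\asymp D^{1-2a}\|g\|_H^2$.

For the same reason, (A.3) and (A.2) give, for $f\in(W^a)^p$,

$$\|F_D(f'g)\|_H^2\lesssim D^{-2a}\|f\|_{W^a}^2\sup_H|g|^2\lesssim dD^{-2a}\|f\|_{W^a}^2\|g\|_H^2 .$$

By (A.1), $\|\Gamma\|\lesssim(d/D)\operatorname{tr}\Gamma$. Apply (A.5) to the $n$ subjects jointly. It shows that $n^{-1}\sum_i\|F_D(x_i'g)\|_H^2$ is within a factor $1\pm1/4$ of its mean, except with probability $2e^{-cnD/d}$.

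For each $H$ and each set of $s$ components, take a $1/4$-net of the unit sphere of the norm $(\operatorname{tr}\Gamma)^{1/2}$, of size at most $9^{sr_0}$. The comparison then holds for all such $g$ with factor $1\pm1/2$, except with probability

$$2dp^s9^{sr_0}e^{-cnD/d}\le e^{-cnD/(2d)}\le C/N.$$

Here we used $nD/d\ge\max\{n,Cs\log(pm)\}$. Summing over $H$ and using (A.2) proves (i).

(ii) We follow the usual restricted eigenvalue argument (Bickel, Ritov, and Tsybakov (2009); Lounici et al. (2011)). Write $\|g\|_{2,1}=\sum_k\|g_k\|_2$. Apply (i) with $s=\min(p,C_1q)$, where the integer $C_1$ is chosen below. Splitting the components of any $g\in G_d^p$ into blocks of size $s$, in decreasing order of norm, gives

$$\|Ag\|\ge c\|g\|_2-C(C_1q)^{-1/2}\|g\|_{2,1}. \tag{A.8}$$

There is $\beta^\dagger\in G_d^p$, vanishing outside the support of $\beta$, such that $\rho=\beta-\beta^\dagger$ satisfies $\|\rho_k\|_\infty\lesssim d^{-\alpha}$ (Schumaker (1981), Theorem 6.27). On each cell of level $D$, $\rho_k$ is within $LD^{-\alpha}$ of a polynomial of degree less than $r_0$. Put $B=\|A\rho\|$. Lemma A.1 and Gaussianity give

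$$EB^2\lesssim q(D^{2a-1-2\alpha}+d^{-2\alpha})\lesssim q\lambda^2,\qquad EB^4\le3(EB^2)^2. \tag{A.9}$$

We have $\mathcal L(g)=\|Y-Ag\|^2/2$, where $Y=A\beta+\zeta$ and $\operatorname{Cov}\zeta\preceq C(nJ_D)^{-1}I$ by (A.4). Let $A_k$ be the restriction of $A$ to the $k$th copy of $(G_d,\|\cdot\|_2)$. On the event in (i), $\|A_k\|\le C$. Given the covariates, $A_k^*\zeta$ is then Gaussian, of dimension at most $r_0d$, with covariance at most $C(nJ_D)^{-1}I$. By (A.5) and (3.1),

$$\max_k\|A_k^*\zeta\|_2\le\lambda/2$$

except with probability $2/N$. Let $\Omega$ be the intersection of this event with that in (i).

Put $g=\hat\beta-\beta^\dagger$. On $\Omega$, comparing (2.1) at $\hat\beta$ and $\beta^\dagger$ gives

$$\|Ag-A\rho\|^2+\lambda\|g\|_{2,1}\le B^2+4\lambda\sqrt q\,\|g\|_2 .$$

Thus $\|Ag\|\le2B+2(\lambda\sqrt q\|g\|_2)^{1/2}$ and $\|g\|_{2,1}\le B^2/\lambda+4\sqrt q\|g\|_2$. Substitute these in (A.8) and take $C_1$ large. This yields

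$$\|g\|_2\lesssim B+\lambda\sqrt q+\frac{B^2}{\lambda\sqrt q},$$

and (A.9) proves the bound on $\Omega$. After projection, $\Omega^c$ contributes $\lesssim q/N\lesssim q\lambda^2$, because $J_D\le m$. $\square$

**Proof of Corollaries 1 and 2.** In Corollary 1, $K=(nJ)^{1/(2\alpha+1)}\le J^{1/(2b)}$. Hence $D_0\le D_1$ and

$$D_1/D_0\gtrsim(m/J)^{1/(2b)}=m^{(2a-1)/(4b^2)},$$

so Theorem 2(ii) applies. Since $\alpha\ge b$,

$$D_1^{2a-1-2\alpha}\lesssim J^{-\alpha/b}\le K^{-2\alpha}=K/(nJ).$$

Also $q\le N$ and $nJ\ge N^{1/(2b)}$, so that $\log(pN)\le\ell+2\log N\lesssim\ell+K$. The right side of (3.1) is therefore $\lesssim(K+\ell)/(nJ)$. This quantity dominates the first two terms of $\psi$. It is bounded because $J\ge m^{1/(2b)}\ge m^{(2a-1)/(4b^2)}$. Theorem 1(i) gives the matching lower bound.

For Corollary 2, note that $J^{(2\alpha+1-2b)/(2b)}\ge m^{1/(4b^2)}$. Use Corollary 1 if $n\le m^{1/(4b^2)}$, and Theorem 1(ii) otherwise. $\square$

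**Proof of Theorem 3.** Suppose that $\log p=o(nm^{1/(2a)})$, and take $D=[m^{1/(2a)}]$. Then $v_D\lesssim D^{-2a}$, so $J_D\gtrsim D$. Choose levels $d\le D$ with $d\to\infty$ and $d\log(pN)/(nD)\to0$. Since $\alpha\ge a$, Theorem 2(ii) applies with $\lambda\to0$.

For the converse, take the grid covariance of a scalar Gaussian process with reproducing kernel Hilbert space $W^a$. By (A.1), a constant multiple $\Gamma$ of it dominates $\operatorname{Cov}x_{ik}$ for every $k$. We have $\|\Gamma\|\lesssim1$ and $\|F_D\Gamma F_D\|\lesssim D^{-2a}$ at every level, and $\Pi_D$ has rank $rD$. By the min-max principle, the $j$th largest eigenvalue of $\Gamma$ is $\lesssim j^{-2a}$.

Draw $k$ uniformly from $\{1,\dots,p\}$. Set $\beta_k\equiv h\le L$ and all other components to zero. The mutual information between $k$ and the data is at most the mean divergence of the conditional law of the responses from $N(0,V+h^2\Gamma)^{\otimes n}$. Since $\operatorname{Cov}x_{ik}\preceq\Gamma$, this is at most

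$$\frac n2\log\det(I+h^2V^{-1}\Gamma)\le\frac n2\int_0^\infty\log(1+Ch^2mu^{-2a})\,du\lesssim n(h^2m)^{1/(2a)} .$$

Suppose that $\log p\ge\delta nm^{1/(2a)}$ along a subsequence, for some $\delta>0$. For a small fixed $h$, the information is at most $(\log p)/2$. Fano's inequality then gives $\mathcal R\gtrsim h^2$ for all large $m$ in that subsequence. $\square$

**Proof of Theorem 4.** We keep the notation of the proof of Theorem 2 and work on $\Omega$. Both $B$ and $\|\hat\beta-\beta\|_2$ are $O_p(\sqrt q\lambda)=o_p(\theta)$. Thus $\min_{k\in S}\|\hat\beta_k\|_2\ge\theta/2$ with probability tending to one.

Let $g^S$ minimize (2.2) among functions whose components vanish outside $S$. Its Karush–Kuhn–Tucker conditions give $\|A_k^*(Y-Ag^S)\|_2\le2\tilde\lambda/\theta$ for $k\in S$. By Theorem 2(i),

$$\|g^S-\beta^\dagger\|_2\lesssim B+\sqrt q\lambda+\tilde\lambda\sqrt q/\theta=o_p(\theta).$$

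Since $\|\beta_k^\dagger\|_2\ge\theta-C\lambda$ for $k\in S$, none of these components of $g^S$ vanishes, with probability tending to one.

Uniformly in $k\notin S$,

$$\|\hat\beta_k\|_2\,\|A_k^*(Y-Ag^S)\|_2\lesssim\|\hat\beta-\beta\|_2\big(\lambda+B+\|g^S-\beta^\dagger\|_2\big)=O_p\Big(q\lambda^2+\frac{\tilde\lambda q\lambda}\theta\Big)=o_p(\tilde\lambda).$$

Hence, with probability tending to one, $g^S$ satisfies the optimality conditions of (2.2), strictly outside $S$. All minimizers have the same fitted value, so all vanish outside $S$. They equal $g^S$ because $A$ is injective on the components in $S$. This proves that $P(\hat S=S)\to1$.

For the last assertion, the proof of Lemma A.2 restricted to the single set $S$ needs only $n\ge C(q+\log m)$. This condition and $N\to\infty$ also force $n\to\infty$. The bias and trace bounds in the proof of Theorem 1(ii) hold with $\ell$ deleted from $\psi$, and give the stated rate for $\bar\beta_S$. $\square$
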